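# A Short Regret Analysis of ε-Greedy Learning-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns online pays twice for a poor input: once in the current reward, and again through later states. Dogan, Shen, and Aswani bounded the total loss of an $\epsilon$-greedy learning-based MPC policy by an explicit expression of order $\sqrt T(\log T)^3$. We give a short, self-contained proof of their inequality with a smaller failure probability. Summing one recursion reduces the regret to the number of explorations and the total estimation error, and Chernoff bounds control both. Two hypotheses must be read in the form that the original proof uses, and we show that the theorem is false otherwise. The same argument improves the rate to $O(c\log T)$, where $c$ is the exploration parameter.

## 1. Introduction

Learning-based model predictive control (LBMPC) plans with an estimated model and enforces constraints with a nominal one [3]. Dogan, Shen, and Aswani [1] combine it with $\epsilon$-greedy exploration and maximum likelihood estimation. Their main result, [1, Theorem 4], bounds the regret against an oracle with the same planning horizon. Its proof cuts time at the exploration steps, unrolls the dynamics on each piece, estimates the resulting double sums, and applies Bernstein's inequality twice. It also needs a separate regret theorem and a uniform law of large numbers imported from Mintz et al. [2].

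This paper makes two contributions. First, we prove the same inequality without these steps, and without invoking any result of [1] or [2]. Second, we observe that the hypotheses force the true parameter to be isolated. This removes the need for a growth condition on the MPC objective and gives logarithmic regret.

### 1.1. Stability and Regret

We treat every departure from the oracle's input, exploratory or greedy, as a disturbance to one contracting system. This is the usual input-to-state stability argument [4]. It has been applied to MPC regret by Lin et al. [5], Tranos and Proutiere [6], and Karapetyan et al. [7]. The last of these is closest to our Lemma 3. The timing of the disturbances does not affect the resulting bound, so there is no need to divide the horizon.

### 1.2. Likelihood and Observability

Our estimation bound uses the textbook basic inequality for maximum likelihood and a net at a single scale [8, 9]. A single scale loses a factor $\sqrt{\log T}$, but the inequality of [1] has room for that factor. The success of greedy likelihood policies under identifiability goes back to Mandl [10]; see [11] for bandits.

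The proof in [1] uses two hypotheses in a stronger form than their printed wording. The log-likelihood must be Lipschitz in the *parameter*, and observability must refer to the *time-averaged* divergence. We assume them as they are used. Examples 1 and 2 show that the theorem fails if either is weakened to its printed wording.

### 1.3. Outline

Sects. 2–4 give notation, the model, and the regret. Sect. 5 bounds the estimation error, and Sect. 6 proves the main theorem. Sect. 7 contains the examples, which the proof does not use.

## 2. Preliminaries

Norms are Euclidean, and $\Omega\ominus\mathcal W=\{x:x+\mathcal W\subseteq\Omega\}$. Throughout, $4\le c\le T^{1/4}/3$, so that $\log T>9$.

A subset of $\mathbb R^d$ of diameter $\Delta$ contains an $\eta$-net with at most $(1+2\Delta/\eta)^d$ points. To see this, take a maximal $\eta$-separated subset. The open balls of radius $\eta/2$ around its points are disjoint and lie in a ball of radius $\Delta+\eta/2$, so comparing volumes gives the bound.

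## 3. Problem Formulation

States and inputs lie in compact polytopes $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^q$. The unknown parameter $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^d$. The diameters of these three sets are $\Delta_{\mathcal X}$, $\Delta_{\mathcal U}$, and $\Delta$. An input $u$ moves the state $x$ to
$$f(x,u,\theta_0)=Ax+Bu+g(x,u,\theta_0),\qquad g(x,u,\theta_0)\in\mathcal W,$$
where $\mathcal W$ is a known polytope. It also produces a reward with density $p(\cdot\mid x,u,\theta_0)$ and bounded mean $h(x,u,\theta_0)$. Let
$$H=\sup_{\mathcal X\times\mathcal U}h(\cdot,\cdot,\theta_0)-\inf_{\mathcal X\times\mathcal U}h(\cdot,\cdot,\theta_0).$$

### 3.1. Learning-Based MPC Formulation

Let $\Omega\subseteq\mathcal X$ be the disturbance invariant set used by the controller. A plan $U=(u_0,\dots,u_N)\in\mathcal U^{N+1}$ is feasible at $x$ if $Ax+Bu_0\in\Omega\ominus\mathcal W$ and its first $N$ nominal states, computed with $g=0$, lie in $\mathcal X$. Feasibility does not depend on the parameter. The value of the plan under $\theta$ is
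$$J(x,U,\theta)=\sum_{k=0}^N h(\tilde x_k,u_k,\theta),\qquad \tilde x_0=x,\quad \tilde x_{k+1}=f(\tilde x_k,u_k,\theta).$$
Fix a feasible maximizer $U^*(x,\theta)$, and let $u^*(x,\theta)$ be its first entry. As in [1], the policies are taken to be well defined: the required optimizers exist and are chosen measurably.

Every input applied below satisfies $Ax+Bu\in\Omega\ominus\mathcal W$, so every state lies in $\mathcal X$.

### 3.2. Technical Assumptions

Write $x_i',u_i',r_i$ for the learner's states, inputs, and rewards. Let $\mathbb E_i$ denote expectation given everything up to and including the choice of $u_i'$.

**Assumption 1.** Given this information, $r_i$ has density $p(\cdot\mid x_i',u_i',\theta_0)$.

This is the conditional independence of [1, Assumption 1]. Let $p_i(\cdot\mid\theta)$ be the density of $r_i$ predicted by $\theta$, and put
$$\ell_i(\theta)=\log\frac{p_i(r_i\mid\theta_0)}{p_i(r_i\mid\theta)}.$$
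The prediction may use the measured state, or the state simulated under $\theta$ from the past inputs. Both forms appear in [1], and our proof applies to either.

**Assumption 2.** The densities $p_i(\cdot\mid\theta)$ have a common support, and for all $\theta,\theta'\in\Theta$ and $\lambda\in\mathbb R$,
$$|\ell_i(\theta)-\ell_i(\theta')|\le G_i\|\theta-\theta'\|,\qquad \mathbb E_i\cosh(\lambda G_i)\le e^{\lambda^2L^2/2}.$$

The case $G_i\equiv L$ is the hypothesis behind the concentration bound that [1] imports; see [2, Assumption 3 and Lemma 2]. Comparing [1, Theorem 2] with [2, Theorem 1] identifies $L$ with the product $L_{f,x}L_{\ell,x}$ of [1]. We allow random $G_i\ge0$ in order to include Gaussian rewards. Letting $\lambda\to0$ gives $\mathbb E_iG_i^2\le L^2$, and so $\mathbb E_iG_i\le L$.

**Assumption 3.** The maps $f(x,\cdot,\theta_0)$ and $h(x,\cdot,\theta_0)$ are Lipschitz with constants $b=\|B\|+L_{f,u}$ and $L_{h,u}$. The oracle's reward $\phi(x)=h(x,u^*(x,\theta_0),\theta_0)$ is $L_{h,x}$-Lipschitz.

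This is what we need of [1, Assumption 4]. That assumption substitutes the policy into $h$, and the first step of the proof of [1, Theorem 4] uses it in this form.

## 4. The N-Step Dynamic Regret

The oracle follows $x_{t+1}=f(x_t,u^*(x_t,\theta_0),\theta_0)$ from $x_0=x_0'$. As in [1], the regret is the difference of the total mean rewards, and it splits into a state part and an input part:
$$R_{N,T}=\underbrace{\sum_{t=0}^T\big[\phi(x_t)-\phi(x_t')\big]}_{R^x}+\underbrace{\sum_{t=0}^T\big[\phi(x_t')-h(x_t',u_t',\theta_0)\big]}_{R^u}.$$

## 5. Parameter Estimation

The estimate $\widehat\theta_t$ maximizes the likelihood of $r_0,\dots,r_{t-1}$ subject to the dynamics. Since $\theta_0$ is always a candidate,
$$\sum_{i<t}\ell_i(\widehat\theta_t)\le0.\tag{1}$$
We use nothing else about the estimator. The trajectory Kullback–Leibler divergence is $D_t(\theta)=\sum_{i<t}\mathbb E_i\ell_i(\theta)$.

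**Assumption 4.** Almost surely, $\|\theta-\theta_0\|\le 2C\,D_t(\theta)/t$ for all $\theta\in\Theta$ and $5\le t\le T$.

This is the observability condition [1, Assumption 5], applied to the averaged divergence that [1, Theorem 2] controls. The factor $2$ weakens it enough to cover the normalization by $t-1$ used there.

**Lemma 1.** For all $\theta\in\Theta$ and $\lambda\in\mathbb R$,
$$\mathbb E_i\exp\big(\lambda[\mathbb E_i\ell_i(\theta)-\ell_i(\theta)]\big)\le\exp\big(2\lambda^2L^2\|\theta-\theta_0\|^2\big).$$

*Proof.* By $e^{y+z}\le(e^{2y}+e^{2z})/2$ and Jensen's inequality, the left side is at most $\mathbb E_i\cosh(2\lambda\ell_i(\theta))$. Now use $|\ell_i(\theta)|\le G_i\|\theta-\theta_0\|$ and Assumption 2. ∎

Define the total estimation error and its intended bound by
$$S=\sum_{t=5}^T\|\widehat\theta_t-\theta_0\|,\qquad \overline S=30\,CL\Delta\sqrt{dT\log T}.$$

**Theorem 1.** With probability at least $1-2/T$,
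$$\|\widehat\theta_t-\theta_0\|\le14\,CL\Delta\sqrt{d\log T/t}\qquad\text{for all }5\le t\le T,\tag{2}$$
and on this event $S\le\overline S$. Also $\mathbb ES\le\overline S$.

*Proof.* We may assume $L\Delta>0$, since otherwise $\Theta=\{\theta_0\}$. Put $Z_t(\theta)=D_t(\theta)-\sum_{i<t}\ell_i(\theta)$. Iterating Lemma 1 gives
$$\mathbb Ee^{\lambda Z_t(\theta)}\le\exp\big(2t\lambda^2L^2\|\theta-\theta_0\|^2\big).$$
By Chernoff's bound, for fixed $t$ and $\theta$ the inequality
$$Z_t(\theta)\le L\|\theta-\theta_0\|\sqrt{40\,dt\log T}\tag{3}$$
fails with probability at most $T^{-5d}$.

Take a $(\Delta/T^2)$-net of $\Theta$ with at most $(1+2T^2)^d\le T^{3d}$ points. With probability at least $1-1/T$, (3) holds at every net point for every $1\le t\le T$. Each $Z_t$ is Lipschitz with constant $\sum_{i<T}(G_i+\mathbb E_iG_i)$. By Markov's inequality, this constant is at most $2LT^2$ with probability at least $1-1/T$. On both events, (1) gives
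$$D_t(\widehat\theta_t)\le Z_t(\widehat\theta_t)\le L\Delta\sqrt{40\,dt\log T}+2L\Delta\le7L\Delta\sqrt{dt\log T}.$$
Assumption 4 now yields (2), and summing over $t$ gives $S\le28\,CL\Delta\sqrt{dT\log T}$.

We always have $D_t(\theta)\le tL\Delta$, and hence $S\le2CL\Delta T$. The exceptional event therefore adds at most $4CL\Delta$ to $\mathbb ES$, so $\mathbb ES\le\overline S$. ∎

## 6. Proposed Approach

The policy we analyze is [1, Algorithm 1]. At time $t$ it tosses an independent coin with success probability $\epsilon_t=\min\{1,c/t\}$, where $\epsilon_0=1$.

- On success it *explores*, drawing $u_t'$ uniformly from $\{u\in\mathcal U:Ax_t'+Bu\in\Omega\ominus\mathcal W\}$.
- Otherwise it takes the *greedy* input $u_t'=u^*(x_t',\widehat\theta_t)$.

Greedy steps occur only at times $t\ge5$. Let $K$ be the number of explorations in $\{0,\dots,T\}$. We will bound the regret by an affine function of $K$ and $S$.

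### 6.1. Lipschitzian Stability of the Greedy Input

We need a constant $L_*$ such that, at every greedy step,
$$\|u^*(x_t',\widehat\theta_t)-u^*(x_t',\theta_0)\|\le L_*\|\widehat\theta_t-\theta_0\|.\tag{4}$$
In [1] this constant is $\kappa/c_u$, where $c_u$ comes from second-order growth of $J$. Growth is inferred there from Lipschitz continuity, which does not imply it. Part (a) below shows that (4) holds regardless. Part (b) recovers the value $\kappa/c_u$ whenever growth does hold.

**Lemma 2.**

(a) Every $\theta\ne\theta_0$ in $\Theta$ satisfies $4CL^2\|\theta-\theta_0\|\ge1$. Hence (4) holds with $L_*=4CL^2\Delta_{\mathcal U}$.

(b) Suppress the state $x_t'$, and write $U=U^*(\widehat\theta_t)$ and $U_0=U^*(\theta_0)$. Suppose, as in [1, Assumption 6], that
$$[J(U_0,\theta_0)-J(U,\theta_0)]+[J(U,\widehat\theta_t)-J(U_0,\widehat\theta_t)]\le\kappa\|\widehat\theta_t-\theta_0\|\,\|U-U_0\|.$$
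If one of the two brackets is at least $c_u\|U-U_0\|^2$ (second-order growth), then (4) holds with $L_*=\kappa/c_u$.

*Proof.* (a) Since $\mathbb E_ie^{-\ell_i(\theta)}=1$, Lemma 1 with $\lambda=1$ gives $\mathbb E_i\ell_i(\theta)\le2L^2\|\theta-\theta_0\|^2$. Assumption 4 then gives $\|\theta-\theta_0\|\le4CL^2\|\theta-\theta_0\|^2$. The left side of (4) vanishes if $\widehat\theta_t=\theta_0$, and is at most $\Delta_{\mathcal U}$ otherwise.

(b) Both brackets are nonnegative by optimality, so $c_u\|U-U_0\|\le\kappa\|\widehat\theta_t-\theta_0\|$. ∎

The quadratic divergence bound in (a) is familiar from differential privacy [12]. Part (b) is the argument of Bonnans and Shapiro [13, Proposition 4.32].

### 6.2. Regret Analysis

The last hypothesis is the stability condition [1, Assumption 7].

**Assumption 5.** There are $x_{eq}\in\Omega$ and $\alpha\in[0,2/3]$ such that $\|f(x,u^*(x,\theta_0),\theta_0)-x_{eq}\|\le\alpha\|x-x_{eq}\|$ at every state $x$ visited by either policy.

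**Lemma 3.** If (4) holds, then on every sample path
$$R^x\le\frac{L_{h,x}}{1-\alpha}\big[(K+2)\Delta_{\mathcal X}+bL_*S\big],\qquad R^u\le HK+L_{h,u}L_*S.$$

*Proof.* Let $e_t=\|x_t-x_{eq}\|+\|x_t'-x_{eq}\|$. Set $w_t=\Delta_{\mathcal X}$ at exploration steps and $w_t=bL_*\|\widehat\theta_t-\theta_0\|$ at greedy steps. Assumptions 3 and 5, together with (4), give
$$e_{t+1}\le\alpha e_t+w_t.$$
Summing over $t$ and using $e_0\le2\Delta_{\mathcal X}$, we get
$$(1-\alpha)\sum_{t=0}^Te_t\le(K+2)\Delta_{\mathcal X}+bL_*S.$$
The first claim follows because $\phi(x_t)-\phi(x_t')\le L_{h,x}e_t$. In $R^u$, an exploration contributes at most $H$, and a greedy step contributes at most $L_{h,u}L_*\|\widehat\theta_t-\theta_0\|$. ∎

Put $m=c\,(1-\log(c+1)+\log T)$ and $\overline K=m+\log T$. Note that $0\le m\le c\log T$.

**Lemma 4.** We have $\mathbb EK\le\overline K$, and $K\le2\overline K$ with probability at least $1-1/T$.

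*Proof.* Comparison with an integral gives $\mathbb EK\le1+c+c\log(T/c)\le m+2$. By independence, $\mathbb Ee^K=\prod_t(1+(e-1)\epsilon_t)\le e^{2m+4}$. Markov's inequality gives $\mathbb P(K>2\overline K)\le e^4/T^2\le1/T$. ∎

We now write out the bound of [1]. Let $\nu=L_{\ell,r}\sigma>0$ be the product of the constants in [1, Assumption 3]. We do not use that assumption, and any $\nu>0$ will do. Let $\mathcal C\ge\sum_{t=1}^9e^{-(\log t)^2}$, and set
$$c_f=8\sqrt\pi\,L\Delta_{\mathcal X}+48\sqrt2\;2^{1/(n+d)}L\operatorname{diam}(\Theta\times\mathcal X)\sqrt{\pi(n+d)},$$
$$\Gamma=\exp\big(c_f^2/(2\nu^2)\big),\qquad \overline C=2bL_*C\nu.$$
In [1], $\mathcal M$ is an unspecified bound on the one-step loss, obtained from the boundedness of $h$. We take it to be any number $\mathcal M\ge H$. Define
$$\mathcal B^x=2L_{h,x}\Delta_{\mathcal X}\sqrt T+\frac{2L_{h,x}c(3-\alpha)}{1-\alpha}\Delta_{\mathcal X}\log T+\frac{4L_{h,x}\overline Cc^2}{\alpha}\sqrt T(\log T)^3,$$
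$$\mathcal B^u=\mathcal M\Gamma(\mathcal C+\log T)+\mathcal Mm+2L_{h,u}L_*C\nu\sqrt T\log T,$$
with $\mathcal B^x=\infty$ if $\alpha=0$.

For $L_*=\kappa/c_u$, the sum $\mathcal B^x+\mathcal B^u$ is exactly the right side of [1, Theorem 4]. The probability stated there is $1-p_1-p_2$, where $p_1\ge0$ and
$$p_2=\exp\left(-\frac{c^2\log^2\big(T/(2\sqrt T+1)\big)}{(4+\frac23c^2)\log T}\right).$$
That theorem bounds an "expected" regret with high probability. Its proof treats $R^u$ in expectation and $R^x$ with high probability, which is statement (b) below. Statements (a) and (c) cover the pure expectation and pure sample-path readings.

**Theorem 2 (main theorem).** Let Assumptions 1–5 hold, let $4\le c\le T^{1/4}/3$, and let $L_*$ be any constant satisfying (4). Then:

(a) $\mathbb ER_{N,T}\le\mathcal B^x+\mathcal B^u$.

(b) With probability at least $1-3/T$, $\;R^x+\mathbb ER^u\le\mathcal B^x+\mathcal B^u$.

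(c) If $\mathcal M\ge2H$, then with probability at least $1-3/T$, $\;R_{N,T}\le\mathcal B^x+\mathcal B^u$.

Moreover, $1-3/T\ge1-p_1-p_2$.

*Proof.* Each of $R^x$ and $R^u$ is at most $H(T+1)$. If $\Gamma>T$, then $\mathcal B^u\ge HT\log T\ge2H(T+1)$, and (a)–(c) are immediate.

Suppose $\Gamma\le T$. Since $48\sqrt{2\pi}>120$, we have $120L\Delta\sqrt d\le c_f\le\nu\sqrt{2\log T}$. Therefore
$$\overline S\le2C\nu\sqrt T\log T.$$
We also have $2\overline K+2\le4c\log T\le2c(3-\alpha)\log T$, as well as $1/(1-\alpha)\le3\le4c^2/\alpha$ and $\Gamma\ge1$. Comparing term by term,
$$\frac{L_{h,x}}{1-\alpha}\big[(2\overline K+2)\Delta_{\mathcal X}+bL_*\overline S\big]\le\mathcal B^x,\qquad \mathcal M\overline K+L_{h,u}L_*\overline S\le\mathcal B^u.\tag{5}$$

Take expectations in Lemma 3 and use $\mathbb EK\le\overline K$ and $\mathbb ES\le\overline S$. By (5), $\mathbb ER^x\le\mathcal B^x$ and $\mathbb ER^u\le\mathcal B^u$. This proves (a).

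By Theorem 1 and Lemma 4, with probability at least $1-3/T$ we have both $S\le\overline S$ and $K\le2\overline K$. On this event, Lemma 3 and (5) give $R^x\le\mathcal B^x$, which proves (b). If $\mathcal M\ge2H$, they also give $R^u\le\mathcal B^u$, which proves (c).

Finally, $0<\log\big(T/(2\sqrt T+1)\big)\le\frac12\log T$, so $p_2\ge T^{-3/8}\ge3/T$. ∎

The same lemmas give a better rate.

**Corollary 1.** For a fixed system satisfying Assumptions 1–5, $R_{N,T}\le O(c\log T)$ both with probability at least $1-3/T$ and in expectation.

*Proof.* On the event (2), Lemma 2(a) forces $\widehat\theta_t=\theta_0$ for all $5\le t\le T$ with $t>(56C^2L^3\Delta)^2d\log T$. Hence $S=O(\log T)$, and Lemmas 3 and 4 apply. The exceptional event contributes at most $3H(T+1)/T$ to the expectation. ∎

**Remark 1.** Lemma 2(a) shows that Assumption 4 is restrictive, but the method does not depend on isolation. Suppose only that $\|\theta-\theta_0\|^2\le C'D_t(\theta)/t$, and that the conditions of Lemma 2(b) hold. Keeping the factor $\|\theta-\theta_0\|$ in (3) gives
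$$t\|\widehat\theta_t-\theta_0\|^2/C'\le L\big(\|\widehat\theta_t-\theta_0\|+\Delta/T^2\big)\sqrt{40\,dt\log T}+2L\Delta.$$
Thus $\|\widehat\theta_t-\theta_0\|=O(\sqrt{\log T/t})$, and Lemmas 3 and 4 give regret $O(\sqrt{T\log T})$ with probability at least $1-3/T$.

## 7. Examples

These examples justify our reading of [1]. In all three, $B=0$, $g=0$, $\mathcal W=\{0\}$, $\mathcal X=\Omega=[0,1]$, and $x_0=1$. Inputs do not affect the state, so LBMPC maximizes the current mean reward. Assumption 5 holds with $x_{eq}=0$ and $\alpha=1/2$. Assumptions 1 and 3 and the conditions of Lemma 2(b) also hold.

**Example 1 (regularity in the parameter is needed).** Let $A=1/2$, $\mathcal U=[0,3]$, and $c=4$. Enumerate the finite unions of rational intervals as $E_1,E_2,\dots$, and put $E_\infty=\emptyset$. Let $\Theta$ consist of $\theta_0=0$ and the points $\vartheta_k=1+\sqrt2\,4^{-k}$ for $1\le k\le\infty$. Rewards lie in $\{-1,0,1\}$ and have mean $h=-(u-x-\theta)^2/100$, so $|h|\le0.09$. The probability of reward $0$ is $\frac12$ under $\theta_0$. Under $\vartheta_k$ it is $\frac12\pm(\frac14+2^{-k}/10)$, with the plus sign exactly when $u\in E_k$.

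All probabilities exceed $1/20$, so the log-likelihood ratios are uniformly Lipschitz in $x$. Pinsker's inequality gives $|\theta-\theta'|\le300\,D_{KL}$ at every $(x,u)$. Thus Assumption 4 and all the printed assumptions of [1] hold.

Suppose the past inputs are distinct. Some $E_k$ contains exactly those that earned reward $0$. Then $\vartheta_k$ gives every observed reward a higher probability than $\theta_0$ does, so $\widehat\theta_t\ne\theta_0$. The maximum likelihood is attained, because this $\vartheta_k$ also beats the limit superior of the likelihoods of $\vartheta_j$ as $j\to\infty$.

The greedy input therefore has the form $2^{-t}+1+\sqrt2\,4^{-j}$. Such numbers differ for different $t$, so by induction all inputs are almost surely distinct. Every greedy step loses at least $1/100$, and the regret is linear.

**Example 2 (the divergence must be averaged).** Let $A=0$, $\mathcal U=[0,1]$, $\Theta=\{0,1\}$, $\theta_0=1$, and $c=4$. Rewards are $\pm5$, with mean
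$$h=\theta x-u+2\theta\max\{0,100u-99\}.$$
Assumption 2 holds. At time $0$ the two means differ by at least $1$, so observability holds for the unaveraged divergence along every input sequence. At later times the two reward laws agree whenever $u\le0.99$.

With probability at least $0.3$ the first reward is $-5$, which favors $\theta=0$. Independently, no later exploration exceeds $0.99$ with probability $\prod_{t=1}^T(1-\epsilon_t/100)$, which has order $T^{-1/25}$. On both events the estimate stays at $0$ and $R_{N,T}\ge T$. No step has negative regret, so $\mathbb ER_{N,T}$ has order at least $T^{24/25}$.

**Example 3 (Theorem 2(c) fails for $\mathcal M=H$).** Let $A=0$, $\mathcal U=[0,1]$, $\Theta=\{\theta_0\}$, $h=-\min\{1,T^2u\}$, and $c=(\log T)^2$. We may take $L_{h,x}=L_*=L=0$. For $\mathcal M=H=1$ the bound is then $m+\mathcal C+\log T$.

With probability $1-O(1/T)$ we have $R_{N,T}=K$. The variable $K$ has mean $m+O(1)$ and variance of order $(\log T)^3$. By the central limit theorem, it exceeds the bound with probability tending to $1/2$.

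## 8. Conclusion

The regret inequality of Dogan, Shen, and Aswani follows from one summed contraction, a net at a single scale, and a count of the explorations. Under their observability condition, the estimate is exact after $O(\log T)$ steps with high probability, and the regret is $O(c\log T)$.
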